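# How often can a kernel estimator beat the fitted normal, when the model is right?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For normal data, a kernel density estimator can have smaller mean integrated squared error than the fitted normal density, but only in small samples. In a large sample it may still happen to have the smaller integrated squared error. We determine how probable this can be made, for univariate normal data, with exact constants on the logarithmic scale.

The usual kernel estimators win with probability $\exp\{-(I+o(1))n^{1/5}\}$, for an explicit $I$. We find the best exponent available to nonnegative kernels, as a variational formula, and show that choosing the kernel with hindsight does not improve it. Among all non-random kernels, allowed to take negative values and to depend on $n$, the largest winning probability is
$$\exp\Bigl[-\Bigl\{\frac1{2\pi}\int\log\bigl(1+2\sqrt2\,e^{-x^2/2}\bigr)\,dx+o(1)\Bigr\}\sqrt{\log n}\Bigr].$$
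This decays more slowly than every power of $n$, and is attained by a deliberately shifted sinc kernel. The sharp constants for symmetric kernels, with and without hindsight, are also found.

**Key words:** *density estimators; integrated squared error; large deviations; nonparametric versus parametric; Pitman closeness*

## 1. Introduction and summary

Let $X_1,\ldots,X_n$ be independent and normal. The parametric density estimator $\hat f$ is the normal density with the sample mean $\hat\mu$ and sample variance $\hat\sigma^2$. Its competitor is
$$\tilde f_K(x)=n^{-1}\sum_{i=1}^nK(x-X_i).$$
A *kernel* will here be any real square integrable function, with the bandwidth absorbed in it. A *probability kernel* is one that is also a probability density. By a change of units we take the true density to be the standard normal $\phi$.

Byholt and Hjort (1996) found that the kernel method, with the best bandwidth, has the smaller mean integrated squared error (MISE) for $n\le14$ with the normal kernel and for $n\le15$ with the Epanechnikov kernel. No non-random kernel can carry this to large $n$, since the best possible MISE is of order $\sqrt{\log n}/n$ against the parametric $1/n$; see Watson and Leadbetter (1963) and Davis (1977). What can survive is a win on the sample at hand. Writing $\|\cdot\|$ for the $L^2$ norm, say that $K$ *wins* if
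$$\|\tilde f_K-\phi\|<\|\hat f-\phi\|,$$
and let $p_n(K)$ be the probability of this. It is the closeness criterion of Pitman (1937), applied to the integrated squared error (ISE). We ask how large it can be.

There are three answers.

1. For the estimators studied by Byholt and Hjort, with fixed or estimated bandwidth, $-n^{-1/5}\log p_n$ has an explicit positive limit (Theorem 1).
2. The best probability kernel wins with probability $\exp\{-(\gamma+o(1))n^{1/5}\}$, with $\gamma$ given by (5.1). The same holds for the probability that *some* probability kernel wins. This limits every data-driven choice of bandwidth and shape within that class (Theorem 2).
3. When negative values are allowed, $n^{1/5}$ is replaced by $\sqrt{\log n}$. The best constants are approximately $0.645$ for non-random kernels, $0.772$ for non-random symmetric kernels, and $0.386$ for symmetric kernels chosen with hindsight (Theorem 3).

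Earlier work treats the error of the kernel estimator on its own. The central limit theorems of Bickel and Rosenblatt (1973) and Hall (1984) describe typical values of the ISE, and Zaitsev (2018) obtains moderate deviations for the $L^1$ error. Exact MISE calculations for the sinc kernel are in Glad, Hjort and Ushakov (2026). Such results do not determine $p_n$, which depends on an extreme joint deviation of two dependent errors. We know of no earlier determination of its rate.

The main tools are borrowed. They are the strong approximation of Komlós, Major and Tusnády (1975), eigenvalue asymptotics in the manner of Kac, Murdock and Szegő (1953), and exponential change of measure. That an isolated eigenvalue can alter the large deviations of a Gaussian quadratic form is known from Bercu, Gamboa and Rouault (1997), and this happens here too.

Section 2 deals with the parametric estimator, and Section 3 solves a Gaussian version of the problem. The three theorems are proved in Sections 4–6. Section 7 has comparisons and comments.

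## 2. ISE for the parametric estimator

We write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product and $\check g(t)=\int e^{itx}g(x)\,dx$. The letters $c,C$ denote positive constants that may change from line to line. The normalised scores for location and scale, and their contributions to the parametric MISE, are
$$e_1(x)=x,\quad e_2(x)=\frac{x^2-1}{\sqrt2},\qquad \rho_1=\|\phi e_1\|^2=\frac1{4\sqrt\pi},\quad \rho_2=\|\phi e_2\|^2=\frac3{16\sqrt\pi}.$$
Note that $\phi'=-\phi e_1$ and $\phi''=\sqrt2\,\phi e_2$.

### *2.1. Gaussian approximation*

Let $\alpha_n=\sqrt n(F_n-\Phi)$ be the empirical process. Put $Z_n=d\alpha_n$, with Fourier transform $\zeta_n(t)=-it\check\alpha_n(t)$. The scaled error of the kernel estimator is
$$\Delta_K=\sqrt n(\tilde f_K-\phi)=K*Z_n+\sqrt n(K*\phi-\phi).\tag{2.1}$$
Let $U$ be a Brownian bridge composed with $\Phi$, and $Z=dU$. Thus the variables $Z(g)=\int g\,dU$ are centred Gaussian with the covariances of the $g(X_1)$. Put
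$$\xi_j=Z(e_j),\qquad S=(\rho_1\xi_1^2+\rho_2\xi_2^2)^{1/2}.$$
Since $U$ is a Gaussian element of $L^2$,
$$P(\|U\|+S>x)\le Ce^{-cx^2}.\tag{2.2}$$

**Lemma 1.** *The sample and $U$ can be constructed together so that, on an event $\Omega_n$ with $P(\Omega_n^c)\le C\exp(-cn^{1/4})$,*
$$\|\alpha_n-U\|\le Cn^{-3/16},\quad \|\alpha_n\|\le Cn^{1/8},\quad |\hat\sigma-1|\le Cn^{-3/8},\quad \bigl|\sqrt n\|\hat f-\phi\|-S\bigr|\le C.$$

*Proof.* Komlós, Major and Tusnády (1975) give a construction with
$$P\{\sup|\alpha_n-U|>n^{-1/2}(C\log n+x)\}\le Ce^{-cx}\quad\text{for all }x>0.$$
Take $x=n^{1/4}$. Both $\alpha_n$ and $U$ have variance function $\Phi(1-\Phi)$. Markov's inequality therefore gives
$$\int_{|x|>n^{1/8}}(1+x^4)(\alpha_n-U)^2\,dx\le1/n$$
outside an event of the permitted probability. By (2.2) we may also require $\|U\|+S\le n^{1/8}$.

Splitting integrals at $|x|=n^{1/8}$ gives the first two claims, and also $\int(1+|x|)|\alpha_n-U|\,dx\le C$. Hence $|Z_n(e_j)-\xi_j|\le C$. Finally,
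$$\hat\mu=\frac{Z_n(e_1)}{\sqrt n},\qquad \hat\sigma^2=\frac n{n-1}\Bigl\{1+\frac{\sqrt2\,Z_n(e_2)}{\sqrt n}-\hat\mu^2\Bigr\}.$$
This gives the third claim. A Taylor expansion in $L^2$ yields $\sqrt n(\hat f-\phi)=\sum_jZ_n(e_j)\phi e_j+O(n^{-1/4})$. The fourth claim follows since $\phi e_1$ and $\phi e_2$ are orthogonal. ∎

By Parseval's identity, on $\Omega_n$,
$$\|K*Z_n-K*Z\|\le Cn^{-3/16}\sup_t|t\check K(t)|.\tag{2.3}$$
All probabilities to be studied are of size $e^{-O(N)}$ with $N=O(n^{1/5})$, so $\Omega_n^c$ is negligible.

### *2.2. Some constants*

For $\tau\ge0$ and $j=1,2$, define
$$m_j(\tau)=\min_a\int\frac{(e_j-a)^2\phi}{1+\tau\phi}\,dx,\qquad q_j(\tau)=\frac{\{1-m_j(\tau)\}(1-\tau\rho_j)}{1-\tau\rho_jm_j(\tau)}.\tag{2.4}$$
The function $\tau m_j(\tau)$ increases strictly from zero to infinity, because $\tau\phi/(1+\tau\phi)$ increases to one. Let $\tau_j$ be the root of $\tau\rho_jm_j(\tau)=1$, and put $\tau_*=\min(\tau_1,\tau_2)$. Then
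$$1/\rho_1<1/\rho_2<\tau_*.\tag{2.5}$$
Indeed, $m_2<1$ gives $\tau_2>1/\rho_2$. Also $m_1(\tau)\le1-\tau\rho_1/\{1+\tau\phi(0)\}$. At $\tau=1/\rho_2$ this is $1-4/(3+8\sqrt2)<3/4$, while $\tau\rho_1=4/3$. Hence $\tau_1>1/\rho_2$.

To see where $q_j$ comes from, let $H$ be the space of mean-zero functions in $L^2(\phi)$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Let $H_1$ and $H_2$ be its odd and even subspaces. Define $A:H\to L^2$ by $As=\phi s$, and let $G=(I+\tau A^*A)^{-1}$. Then
$$Ge_j=\frac{e_j-a}{1+\tau\phi},\qquad (e_j,Ge_j)=m_j,$$
where $a$ is the minimiser in (2.4).

For real $\beta$ and $s\in H_j$, put
$$V_j(s)=\|\phi(s+\beta e_j)\|^2-\rho_j(s,e_j)^2.$$
This is the difference between the two squared errors when the data are perturbed in direction $s$ and the kernel estimator has bias $\beta\phi e_j$. We claim that
$$\min_{s\in H_j}\{|s|^2+\tau V_j(s)\}=\beta^2q_j(\tau)\quad\text{for }0\le\tau<\tau_j.\tag{2.6}$$
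Write $y=s+\beta e_j$ and $z=(y,e_j)$. Given $z$, the minimum of $|y|^2+\tau\|\phi y\|^2$ is $z^2/m_j$, attained at $y=zGe_j/m_j$. It remains to minimise $(1/m_j-1)z^2+(1-\tau\rho_j)(z-\beta)^2$ over $z$. This gives (2.6), with minimiser $s_{j,\tau}$ determined by
$$s_{j,\tau}+\beta e_j=\beta\,\frac{1-\tau\rho_j}{1-\tau\rho_jm_j}\,Ge_j.\tag{2.7}$$

As a minimum of affine functions, $q_j$ is concave on $[0,\tau_j)$, and $\beta^2q_j'(\tau)=V_j(s_{j,\tau})$. We record that
$$q_j'(0)=\rho_j,\qquad q_j(1/\rho_j)=0,\qquad q_j'(1/\rho_j)=-\rho_j,\qquad q_j(\tau_j-)=-\infty.\tag{2.8}$$

## 3. ISE for the kernel estimator, in the Gaussian model

Let $k$ be a real, even, bounded and square integrable function, and let $N\to\infty$. Call $k$ *regular* if it is continuous at zero with $k(0)=1$.

Let $Y$ be the convolution of $Z$ with the kernel whose transform is $k(t/N)$, and let $A_Ns$ be the convolution of $\phi s$ with the same kernel. Since $Z$ is white noise on $H$, we have $Y=\sum_iZ(s_i)A_Ns_i$ for any orthonormal basis of $H$. The odd and even parts $Y_1,Y_2$ of $Y$ arise from $H_1,H_2$. Thus $(Y_1,\xi_1)$ and $(Y_2,\xi_2)$ are independent.

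The operators $A_N$ are Hilbert–Schmidt and uniformly bounded. If $k$ is continuous at zero, they converge strongly to $k(0)A$, and their adjoints to $k(0)A^*$.

### *3.1. Determinants and Laplace transforms*

Let $R_j$ be the restriction of $A_N^*A_N$ to $H_j$. If $F(u)/u$ extends continuously to $[0,\infty)$, then
$$N^{-1}\operatorname{Tr}F(R_j)\to\frac1{4\pi}\iint F\{\phi(x)k(t)^2\}\,dx\,dt.\tag{3.1}$$
To prove this, first work on all of $L^2(\phi)$. There the trace of $(A_N^*A_N)^p$ is
$$(2\pi)^{-p}\int\Bigl\{\prod_{i=1}^pk(t_i/N)^2\Bigr\}\check\phi(t_1-t_2)\cdots\check\phi(t_p-t_1)\,dt_1\cdots dt_p.$$
Substitute $t_1=Nt$ and $t_i=Nt+u_i$ for $i\ge2$. By continuity of translation and dominated convergence, the trace divided by $N$ tends to $(2\pi)^{-1}\int k^{2p}\int\phi^p$.

Composing with the reflection $x\mapsto-x$ replaces $t_p-t_1$ by $t_p+t_1$, and the integral is then bounded in $N$. So the odd and even subspaces each contribute one half. Removing the constant functions changes the trace by $O(1)$. This proves (3.1) for powers, and uniform polynomial approximation of $F(u)/u$ does the rest.

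In particular,
$$\log\det(I+\tau R_j)=N\Lambda_k(\tau)+o(N),\qquad \Lambda_k(\tau)=\frac1{4\pi}\iint\log\{1+\tau\phi(x)k(t)^2\}\,dx\,dt.\tag{3.2}$$

We also use the Gaussian integral. Let $Q(s)=(s,Ts)+2(s,w)+a$, where $T$ is symmetric and of trace class and $I+T$ is strictly positive. Diagonalising $T$ gives
$$\mathrm E\,e^{-Q(Z)/2}=\det(I+T)^{-1/2}\exp\bigl[-\tfrac12\min_s\{|s|^2+Q(s)\}\bigr],\tag{3.3}$$
and the minimum equals $a-(w,(I+T)^{-1}w)$.

For non-random $B\in L^2$, put
$$L_j(\tau,B)=\mathrm E\exp\{-\tfrac12\tau(\|Y_j+B\|^2-\rho_j\xi_j^2)\}.$$

**Lemma 2.** *(a) If $0\le\tau<1/\rho_j$, then $\sup_BL_j(\tau,B)\le\exp\{-\frac12N\Lambda_k(\tau)+o(N)\}$.*

*(b) If $k$ is regular, $0\le\tau<\tau_j$ and $B_N/\sqrt N\to\beta\phi e_j$ in $L^2$, then*
$$N^{-1}\log L_j(\tau,B_N)\to-\tfrac12\{\Lambda_k(\tau)+\beta^2q_j(\tau)\}.$$

*Proof.* Apply (3.3) on $H_j$ with $T=\tau R_j-\tau\rho_j\,e_j\otimes e_j$. Writing $G_N=(I+\tau R_j)^{-1}$, we have
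$$\det(I+T)=\det(I+\tau R_j)\{1-\tau\rho_j(e_j,G_Ne_j)\},\tag{3.4}$$
and $I+T$ is strictly positive when the last factor is positive. In (a) this factor is at least $1-\tau\rho_j$, and the minimum in (3.3) is nonnegative.

In (b), $G_N\to G$ strongly, so the factor tends to $1-\tau\rho_jm_j>0$. By the rank-one inversion formula, $(I+T)^{-1}$ converges strongly too. The minimum in (3.3), divided by $N$, therefore tends to (2.6). ∎

### *3.2. A change of measure*

**Lemma 3.** *Let $k$ be regular, $B_N/\sqrt N\to B$ in $L^2$, and $r_N=o(\sqrt N)$, of either sign. If $s\in H$ and $\tau>0$ satisfy*
$$\|\phi s+B\|^2+2\Lambda_k'(\tau)\le\sum_j\rho_j(s,e_j)^2,\tag{3.5}$$
*then*
$$\liminf N^{-1}\log P(\|Y+B_N\|<S+r_N)\ge-\{\tfrac12|s|^2+\Lambda_k(\tau)-\tau\Lambda_k'(\tau)\}.$$

*Proof.* Since $\Lambda_k'$ is strictly decreasing, a slight increase of $\tau$ makes (3.5) strict. By continuity it suffices to treat that case.

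Let $P'$ give $Z$ the mean $\sqrt N s$ and the covariance $(I+\tau R_j)^{-1}$ on each $H_j$. Under $P'$, both $\|Y+B_N\|^2$ and $S^2$ have variance $O(N)$. By (3.1), their means divided by $N$ tend to the left and right sides of (3.5). The event $D$ in question therefore has $P'(D)\to1$.

The Kullback–Leibler divergence of $P'$ from $P$ is
$$\mathrm{KL}=\tfrac12N|s|^2+\tfrac12\sum_j\bigl[\log\det(I+\tau R_j)-\tau\operatorname{Tr}\{R_j(I+\tau R_j)^{-1}\}\bigr].$$
By (3.1) this equals $N\{\frac12|s|^2+\Lambda_k(\tau)-\tau\Lambda_k'(\tau)+o(1)\}$. Now use the entropy inequality $P'(D)\log\{1/P(D)\}\le\mathrm{KL}+\log2$. ∎

### *3.3. The exact rate*

**Proposition.** *Let $k$ be regular, $B_N/\sqrt N\to\phi(\beta_1e_1+\beta_2e_2)$ in $L^2$, and $r_N=o(\sqrt N)$. Then*
$$-N^{-1}\log P(\|Y+B_N\|<S+r_N)\to\sup_{0\le\tau<\tau_*}\Psi(\tau),\qquad \Psi=\Lambda_k+\tfrac12\beta_1^2q_1+\tfrac12\beta_2^2q_2.$$

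*Proof.* For the upper bound on the probability, (2.2) lets us assume $S\le M\sqrt N$ for a large constant $M$. The event then implies $\|Y+B_N\|^2-S^2\le o(N)$. Split this into odd and even parts. Markov's inequality and Lemma 2(b) bound its probability by $\exp\{-N\Psi(\tau)+o(N)\}$ for each $\tau<\tau_*$.

For the lower bound, note that $\Psi$ is concave with $\Psi'(0)>0$. Suppose first that $\Psi'(\tau)=0$ for some $\tau<\tau_*$, and take $s=s_{1,\tau}+s_{2,\tau}$. Then $V_1+V_2=-2\Lambda_k'(\tau)$, which is (3.5) with equality. The exponent in Lemma 3 is
$$\Lambda_k(\tau)+\tfrac12\{|s|^2+\tau(V_1+V_2)\}=\Psi(\tau).\tag{3.6}$$

Otherwise $\Psi$ increases throughout. By (2.8), $\beta_j=0$ whenever $\tau_j=\tau_*$. Hence $\Psi$ and the minimisers extend smoothly to $\tau=\tau_*$, where $V_1+V_2\ge-2\Lambda_k'(\tau_*)$.

Pick $j$ with $\tau_j=\tau_*$. At $\tau=\tau_*$ the function $s^\circ=Ge_j$ satisfies
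$$|s^\circ|^2+\tau_*V_j(s^\circ)=m_j-\tau_*\rho_jm_j^2=0,$$
so $V_j(s^\circ)<0$. Replace the zero component $s_{j,\tau}$ by the multiple of $s^\circ$ that gives equality in (3.5). Then (3.6) holds at $\tau_*$, and Lemma 3 applies again. ∎

## 4. The ordinary kernel estimator

Write $K_h(x)=h^{-1}K(x/h)$. The conditions below hold for the normal and Epanechnikov kernels, with the normal reference bandwidths.

**Theorem 1.** *Let $K$ be a symmetric probability kernel with finite variance $v$ and with $t^2\check K'(t)$ bounded. Let $b_n\to b\in(0,\infty)$, and take either $h=b_nn^{-1/5}$ or $h=b_n\hat\sigma n^{-1/5}$. Then*
$$-n^{-1/5}\log p_n(K_h)\to I(K,b)=\sup_{0\le\tau<\tau_*}\bigl\{b^{-1}\Lambda_{\check K}(\tau)+\tfrac14b^4v^2q_2(\tau)\bigr\}\in(0,\infty).$$

*Proof.* For the fixed bandwidth, put $N=b/h\sim n^{1/5}$ and $k(t)=\check K(bt)$. Dominated convergence in the Fourier domain gives
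$$\sqrt{n/N}\,(K_h*\phi-\phi)\to\tfrac12b^2v\,\phi''=(b^2v/\sqrt2)\,\phi e_2.$$
The assumption on $\check K'$ implies $|\check K(t)|\le C/|t|$. So the error in (2.3) is $O(Nn^{-3/16})=o(\sqrt N)$. By Lemma 1, the winning event lies, on $\Omega_n$, between two events of the kind in the Proposition. This gives the limit. It is positive since $\Psi'(0)>0$, and finite by concavity.

For the estimated bandwidth, keep $h=b_nn^{-1/5}$. The bound $|\check K'(t)|\le C\min(|t|,t^{-2})$ gives, on $\Omega_n$,
$$|\check K(h\hat\sigma t)-\check K(ht)|\le Cn^{-3/8}\min\{h^2t^2,1/(h|t|)\}.$$
Replacing $h$ by $h\hat\sigma$ therefore changes (2.1) by at most $Cn^{-3/8}(\sqrt n\,h^2+\|\alpha_n\|/h)=o(1)$ in norm. ∎

## 5. The best that probability kernels can do

Define
$$\gamma=\inf_K\ \max_{0\le\tau\le1/\rho_1}\bigl\{\Lambda_{\check K}(\tau)+\tfrac14v(K)^2q_2(\tau)\bigr\},\tag{5.1}$$
where the infimum is over symmetric probability kernels with finite variance $v(K)$. This constant is finite. It is also positive. For at $\tau=1/\rho_1$ we have $q_2>0$, and $\Lambda_{\check K}\ge cv^{-1/2}$ because $\check K(t)\ge1-\frac12vt^2$.

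**Theorem 2.** *With $K$ ranging over all probability kernels, symmetric or not and without moment conditions, both $\sup_Kp_n(K)$ and $P(\text{some }K\text{ wins})$ equal*
$$\exp\{-(\gamma+o(1))n^{1/5}\}.$$

The second event is measurable because $L^2$ is separable. It suffices to bound the first quantity from below and the second from above. In this section $N=n^{1/5}$, so that $\sqrt{n/N}=N^2$.

### *5.1. Attaining the bound*

Take $K$ nearly attaining (5.1). Convolution with a narrow normal density does not increase $\Lambda_{\check K}$ and changes $v$ arbitrarily little. We may therefore assume that $t\check K(t)$ is bounded.

Let $\Psi_2$ be the function in braces in (5.1), and $\tau_0$ its maximiser on $[0,1/\rho_1]$. Put $\beta_1^2=2\Psi_2'(\tau_0)/\rho_1$, which is zero unless $\tau_0=1/\rho_1$. Use the shifted kernel $K_{1/N}(x-\beta_1N^{-2})$.

By translation invariance, its scaled error has the same norm as
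$$K_{1/N}*Z_n+\sqrt n\{K_{1/N}*\phi-\phi(\cdot+\beta_1N^{-2})\}.$$
As in Section 4, the Proposition applies, now with this $\beta_1$ and with $\beta_2=v/\sqrt2$. By (2.8), the concave function $\Psi=\Psi_2+\frac12\beta_1^2q_1$ has derivative zero and value $\Psi_2(\tau_0)$ at $\tau_0$. The exponent is thus $\Psi_2(\tau_0)$, which is arbitrarily close to $\gamma$.

### *5.2. Distant mass does not help*

A kernel depending on $n$ can alter the shape of its bias by placing a little mass far from zero. The next lemma will show that nothing is gained by this.

**Lemma 4.** *Let $0<\tau<1/\rho_2$, $\beta\ge0$ and $g=\phi(s_{2,\tau}+\beta e_2)$. Then*
$$\Gamma(u)=\int g(x)\{\phi(x-u)-\phi(x)\}\,dx\ge0\quad\text{for all }u.$$

*Proof.* Assume $\beta>0$. By (2.7), $g$ is a positive multiple of $(x^2-a)\phi/(1+\tau\phi)$, where $a>0$ makes $\int g=0$. It is negative and increasing in $|x|$ for $|x|<\sqrt a$, and positive beyond.

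Hence $\lambda=\int g\phi=\int g\{\phi-\phi(\sqrt a)\}$ lies in $(g(0),0)$. It follows that $g(x)-\lambda$ has the sign of $|x|-x_0$ for some $x_0>0$. Since $\int(g-\lambda)\phi=0$,
$$\Gamma(u)=e^{-u^2/2}\int\{g(x)-\lambda\}\phi(x)\{\cosh(ux)-\cosh(ux_0)\}\,dx\ge0.\qquad∎$$

### *5.3. The bound with hindsight*

Fix $\eta>0$. By (2.2) we may work on $\Omega_n\cap\{\|U\|+S\le M\sqrt N\}$ for a large $M$. All error terms below are uniform on this event and over winning kernels.

*Reduction to finitely many shapes.* If $K$ wins, then $\|\Delta_K\|\le S+C=O(\sqrt N)$. On $|t|\le1$ we have $|\check K\zeta_n|\le|\check\alpha_n|$. So (2.1) gives $\int_{-1}^1|1-\check K|\,dt\le CN^{-2}$. Since $\int_{-1}^1(1-\cos ty)\,dt\ge c\min(y^2,1)$,
$$\int\min(y^2,1)K(y)\,dy\le C_0N^{-2}.\tag{5.2}$$
Let $\nu_K$ be the symmetric law with characteristic function $\operatorname{Re}\check K(Nt)$. Then $\int\min(y^2,N^2)\,d\nu_K\le C_0$.

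As $n\to\infty$ these laws are tight. Their weak limits lie in the compact set $\mathcal P$ of symmetric laws with variance at most $C_0$. Any open set containing $\mathcal P$ thus contains all the $\nu_K$ for large $n$.

By compactness, it is enough to give each $\nu\in\mathcal P$ a weak neighbourhood $O$ such that some $K$ with $\nu_K\in O$ wins with probability at most $\exp\{-N(\gamma-2\eta)+o(N)\}$.

*Choice of neighbourhood.* Let $\nu$ have variance $v$, and put $\beta=v/\sqrt2$. Choose $0<\tau<1/\rho_1$ with
$$\Lambda_{\check\nu}(\tau)+\tfrac12\beta^2q_2(\tau)>\gamma-\eta.\tag{5.3}$$
This is possible by (5.1) if $\nu$ has a square integrable density. Otherwise $\Lambda_{\check\nu}(\tau)=\infty$.

Take $g$ from Lemma 4. The function $\Gamma$ is smooth and even, with $\Gamma''(0)=\langle g,\phi''\rangle\ge0$. Choose $\varepsilon>0$ so small that $\tau\varepsilon\langle g,\phi''\rangle\le\eta$, and so that (5.3) still holds with $\check\nu$ replaced by
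$$k(t)=(|\check\nu(t)|-\varepsilon)_+\,1\{\varepsilon\le|t|\le1/\varepsilon\}.$$
Take a continuous, compactly supported $\chi$ with $0\le\chi\le1$ and $\int y^2\chi\,d\nu>v-\varepsilon$. Let $O$ consist of the laws $\nu'$ for which
$$\int y^2\chi\,d\nu'>v-\varepsilon\qquad\text{and}\qquad\sup_{|t|\le1/\varepsilon}|\check\nu'(t)-\check\nu(t)|<\varepsilon.$$

*Eliminating the kernel.* Suppose that $K$ wins and $\nu_K\in O$. Let $\Pi$ project onto the frequencies $\varepsilon N\le|t|\le N/\varepsilon$. There $|\check K(t)|\ge k(t/N)$, and the bias term of (2.1) has norm $o(1)$. Hence (2.3) gives
$$\|\Pi\Delta_K\|\ge\|Y\|-o(\sqrt N).$$
By (5.2), $\check K\to1$ uniformly on bounded sets. Since $g'\in L^2$ and $\|\alpha_n\|=O(\sqrt N)$,
$$\langle K*Z_n,g\rangle=Z(g)+o(\sqrt N).$$
Lemma 4 allows us to insert $\chi$ in the bias term:
$$\sqrt n\,\langle K*\phi-\phi,g\rangle\ge\sqrt n\int\Gamma(y/N)\chi(y)\,d\nu_K(y)\ge\sqrt N\bigl\{\tfrac12(v-\varepsilon)\langle g,\phi''\rangle-o(1)\bigr\}.$$
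Expanding $\|(I-\Pi)\Delta_K-\sqrt Ng\|^2\ge0$, and using $\|\Pi g\|\to0$, gives
$$\|\Delta_K\|^2\ge\|\Pi\Delta_K\|^2+2\sqrt N\langle\Delta_K,g\rangle-N\|g\|^2-o(N).$$
Together with $\|\Delta_K\|\le S+C$, these four displays show that
$$W:=\|Y\|^2-S^2+2\sqrt N\,Z(g)+N\{2\beta\langle\phi e_2,g\rangle-\|g\|^2\}\le\{\eta/\tau+o(1)\}N.\tag{5.4}$$
This event does not involve $K$.

*Its probability.* Evaluate $\mathrm E\,e^{-\tau W/2}$ by (3.3). Since $\tau<1/\rho_1$, equations (3.2) and (3.4) show that the determinant contributes $\exp\{-N\Lambda_k(\tau)+o(N)\}$.

Here $k$ vanishes near zero, so $A_N^*A_N\to0$ strongly. Also $I+T\ge(1-\tau\rho_1)I$. The minimum in (3.3), divided by $N$, therefore tends to
$$\min_{s\in H}\Bigl[|s|^2-\tau\sum_j\rho_j(s,e_j)^2+\tau\bigl\{2\langle\phi(s+\beta e_2),g\rangle-\|g\|^2\bigr\}\Bigr].$$
The function in brackets is convex, and the best odd component is zero. On $H_2$ it has the same value and gradient at $s_{2,\tau}$ as $|s|^2+\tau V_2(s)$. Its minimum is therefore $\beta^2q_2(\tau)$.

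By Markov's inequality and (5.3) for $k$, the event (5.4) has probability at most $\exp\{-N(\gamma-2\eta)+o(N)\}$. This proves Theorem 2. ∎

## 6. The best that signed kernels can do

For $k=1_{[-1,1]}$ the function $\Lambda_k$ becomes
$$\kappa(\tau)=\frac1{2\pi}\int\log\{1+\tau\phi(x)\}\,dx.$$
Put $\kappa_j=\kappa(1/\rho_j)$, that is,
$$\kappa_1=\frac1{2\pi}\int\log\bigl(1+2\sqrt2\,e^{-x^2/2}\bigr)dx,\qquad \kappa_2=\frac1{2\pi}\int\log\bigl(1+\tfrac83\sqrt2\,e^{-x^2/2}\bigr)dx.$$

**Theorem 3.** *As $n\to\infty$, with suprema over non-random kernels,*
$$\begin{aligned}
\text{(a)}&&\sup_Kp_n(K)&=\exp\{-(\kappa_1+o(1))\sqrt{\log n}\},\\
\text{(b)}&&\sup_{K\text{ symmetric}}p_n(K)&=\exp\{-(\kappa_2+o(1))\sqrt{\log n}\},\\
\text{(c)}&&P(\text{some symmetric }K\text{ wins})&=\exp\{-(\tfrac12\kappa_2+o(1))\sqrt{\log n}\}.
\end{aligned}$$
*The rates in (a) and (b) are also attained by kernels scaled with $\hat\sigma$, and hence without knowledge of the true parameters.*

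In this section $N=\sqrt{\log n}$. We have $\mathrm E\int|\alpha_n|\le\int\{\Phi(1-\Phi)\}^{1/2}<\infty$. So $\int|\alpha_n|\le\exp(N^{4/3})$ outside an event of negligible probability $C\exp(-N^{4/3})$. We may thus work on the part of $\Omega_n$ where
$$\sup_{|t|\le2N}|\zeta_n(t)|\le2N\exp(N^{4/3})=n^{o(1)}.\tag{6.1}$$

### *6.1. No kernel does better*

Fix $0<\varepsilon<1$. Let $J=\{|t|\le(1-\varepsilon)N\}$ and $k(t)=1\{|t|\le1-\varepsilon\}$, so that $\Lambda_k=(1-\varepsilon)\kappa$. On $J$ we have $\sqrt n\,\check\phi\ge n^{\varepsilon/2}$. Put $\theta=\zeta_n/(\sqrt n\,\check\phi)$. By (6.1), both $\theta$ and $\theta\zeta_n$ are $O(n^{-\varepsilon/3})$ on $J$.

For any kernel $K$, let $B_K$ have transform $\sqrt n\,\check\phi\,(\check K-1)1_J$. On $J$, equation (2.1) reads $\check\Delta_K=\zeta_n+(1+\theta)\check B_K$, or
$$\zeta_n+\check B_K=(\check\Delta_K+\theta\zeta_n)/(1+\theta).$$
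As before we may assume $S\le M\sqrt N$. By Lemma 1 and (2.3), a win for $K$ then implies
$$\|Y+B_K\|^2-S^2\le o(N),\tag{6.2}$$
uniformly in $K$. We apply Markov's inequality to (6.2) in three ways.

For (a), $B_K$ is non-random. Lemma 2(a), used on both the odd and even parts, bounds the probability by $\exp\{-N(1-\varepsilon)\kappa(\tau)+o(N)\}$ for every $\tau<1/\rho_1$.

For (b), $B_K$ is also even. Use Lemma 2(a) on the even part and Lemma 2(b), with $\beta=0$, on the odd part. By (2.5) the same bound now holds for every $\tau<1/\rho_2$.

For (c), $B_K$ is even for every symmetric $K$. So (6.2) implies $\|Y_1\|^2-S^2\le o(N)$, an event free of $K$. For $\tau<1/\rho_2$ its probability is at most
$$e^{o(N)}L_1(\tau,0)(1-\tau\rho_2)^{-1/2}=\exp\{-\tfrac12N(1-\varepsilon)\kappa(\tau)+o(N)\}.$$
In each case, let $\tau$ increase to its limit and $\varepsilon$ decrease to zero.

### *6.2. Attaining (a) and (b)*

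Start from the sinc kernel $K^0(x)=\sin(Nx)/(\pi x)$, with transform $1_{[-N,N]}$. Its bias is negligible:
$$n\|K^0*\phi-\phi\|^2=\frac n\pi\int_N^\infty e^{-t^2}\,dt\le\frac1{2\pi N}.$$
Put $\beta_j=\{2\kappa'(1/\rho_j)/\rho_j\}^{1/2}$. Let $K^1$ be $K^0$ shifted by $\beta_1\sqrt{N/n}$. Let $K^2$ be $K^0$ convolved with the centred normal density of variance $\beta_2\sqrt{2N/n}$.

For $K^j$, the bias term of (2.1) divided by $\sqrt N$ tends to $\beta_j\phi e_j$. By (6.1), the noise term differs from $K^0*Z_n$ by $o(1)$. Lemma 1, (2.3) and the Proposition therefore give the exponent
$$\sup_{0\le\tau<\tau_*}\{\kappa(\tau)+\tfrac12\beta_j^2q_j(\tau)\}.$$
By (2.8) this concave function is stationary at $1/\rho_j$, with value $\kappa_j$.

Now rescale $K^j$ by $\hat\sigma$. Inside the common frequency band, its transform changes by $n^{-7/8+o(1)}$. The band edges move by $O(Nn^{-3/8})$, and near them $|\sqrt n\,\check\phi+\zeta_n|\le n^{o(1)}$. So (2.1) changes by $o(1)$ in norm, and the exponent is unchanged.

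### *6.3. Attaining (c)*

Choose $\check K=1-\operatorname{Re}\theta$ on $J$, $\check K=1$ on the rest of $[-N,N]$, and $\check K=0$ elsewhere. This defines a symmetric kernel. On $J$ it has $\check\Delta_K=i\operatorname{Im}\zeta_n-\theta\operatorname{Re}\zeta_n$, so the even part of the noise is removed there. Thus
$$\|\Delta_K\|=(\|Y_1\|^2+\|Y_2'\|^2)^{1/2}+o(1).$$
Here $Y_1$ is the odd noise for $k=1_{[-1,1]}$, and $Y_2'$ is the even noise for $k(t)=1\{1-\varepsilon<|t|\le1\}$.

Repeat the proof of Lemma 3 with $\tau=1/\rho_2$, changing the covariance on $H_1$ only. Take $s=\lambda e_2$ with $\rho_2\lambda^2=\kappa'(\tau)+\varepsilon$. By (3.1), in $P'$-probability,
$$\|Y_1\|^2/N\to\kappa'(\tau),\qquad \|Y_2'\|^2/N\to\varepsilon/(2\pi),\qquad S^2/N\to\kappa'(\tau)+\varepsilon.$$
So the Gaussian event
$$(\|Y_1\|^2+\|Y_2'\|^2)^{1/2}<S-N^{1/4}$$
has $P'$-probability tending to one. Outside the negligible events, it implies a win for large $n$. The divergence, divided by $N$, tends to
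$$\tfrac12\lambda^2+\tfrac12\{\kappa(\tau)-\tau\kappa'(\tau)\}=\tfrac12(\kappa_2+\tau\varepsilon).$$
Apply the entropy inequality and let $\varepsilon\to0$. This completes the proof of Theorem 3. ∎

## 7. Comparisons and concluding comments

### *7.1. The exponents*

The table collects the results. Decimal values come from numerical integration and play no part in the proofs.

| Competitor of the fitted normal | $-\log$ of the winning probability, to first order |
|---|---|
| Normal kernel, $h=1.059\,\hat\sigma n^{-1/5}$ | $0.78\,n^{1/5}$ |
| Best probability kernel, with or without hindsight | $\gamma\,n^{1/5}$ |
| Sinc kernel $K^0$ | $\kappa(\tau_*)\sqrt{\log n}$ |
| Best non-random symmetric kernel | $0.772\sqrt{\log n}$ |
| Best non-random kernel | $0.645\sqrt{\log n}$ |
| Best symmetric kernel with hindsight | $0.386\sqrt{\log n}$ |

The third row is the argument of Section 6.2 with $\beta_1=\beta_2=0$. Restricting (5.1) to normal kernels shows that $\gamma$ is at most about $0.63$. We have not identified the kernel shape that minimises (5.1).

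These are limits on the logarithmic scale. Both $n^{1/5}$ and $\sqrt{\log n}$ grow slowly, so the entries should not be read as numerical approximations for moderate $n$.

### *7.2. Deliberate bias raises the chance of winning*

By (2.5), $\kappa_1<\kappa_2<\kappa(\tau_*)$. Shifting the sinc kernel adds bias and leaves the integrated variance unchanged, so it worsens the MISE. Yet it multiplies the winning probability by a factor tending to infinity.

The change of measure in Lemma 3 shows why. It produces samples that are unusually smooth and whose mean is misplaced. The fitted normal follows the misplaced mean, while the shift cancels it.

### *7.3. The last win*

Let observations arrive one by one. By Theorem 2 and the Borel–Cantelli lemma, there is almost surely a sample size beyond which no probability kernel wins. Summing the bounds also shows that the probability of such a win at some sample size at least $n$ is $\exp\{-(\gamma+o(1))n^{1/5}\}$. For the sinc kernels, in contrast, the winning probabilities are not summable, and the expected number of wins is infinite.

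### *7.4. Other parametric estimators*

The parametric method enters only through the last bound of Lemma 1. The three theorems therefore hold unchanged for any estimator within $O(n^{-1/2})$ of $\hat f$ in $L^2$ on $\Omega_n$. This includes the maximum likelihood fit.
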